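\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{Sharp asymptotics for the R\'enyi loss\\ in generalised entropy accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
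Entropy accumulation bounds the entropy produced by a sequential process in terms of its individual rounds. Under a Markov condition, the conditional R\'enyi entropy of order $\alpha$ is at least a sum of single-round entropies of the same order. The generalised theorem of Metger, Fawzi, Sutter and Renner covers non-signalling processes, but raises the single-round order to $1/(2-\alpha)$. We show that this shift is asymptotically necessary, and determine the cost of reducing it. For $\alpha=1+\delta$ and fixed $\theta\in(0,1]$, the best chain rule with single-round order $\alpha+\theta\delta^2$ that is valid in all dimensions loses $(\theta-1-\log\theta+o(1))/\delta$ per round as $\delta\to0$. For every fixed $\alpha>1$, the best chain rule with no shift loses $(\log\log d)/(\alpha-1)+O_\alpha(1)$, where $d$ is the dimension of one output.

These statements concern the non-optimised sandwiched entropy. Their upper bounds are new chain rules, and their lower bounds come from measurements with announced losses, applied to entangled inputs. The obstruction persists, with a smaller gap, for the optimised entropy used in security proofs. For fixed $\theta<1$ and small $\delta$, a device with ternary outputs and one bit of memory falls below the sum of its single-round entropies by an amount linear in the number of rounds.
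\end{abstract}

\tableofcontents

\section{Introduction}

Consider a protocol in which Alice obtains one output $A_i$ per round, while Eve holds a quantum system $E_i$ that may change from round to round. The length of the key that Alice can distil is controlled by a conditional R\'enyi entropy of $A^n=A_1\dots A_n$ given $E_n$~\cite{Dup23}. An entropy accumulation theorem (EAT) bounds this quantity by a sum of single-round terms. One would like those terms to have the same R\'enyi order as the quantity being bounded, since every increase in the order makes them smaller.

The original EAT~\cite{DFR20} achieves this for every order $\alpha>1$, provided that the side information obeys a Markov condition. The generalised EAT of Metger, Fawzi, Sutter and Renner~\cite{MFSR22} allows Eve's system to be updated. A round is then a channel $\cM:RE\to A'R'E'$, where $R$ is a secret memory. It must be \emph{non-signalling}, meaning that $\Tr_{A'R'}\circ\cM=\mathcal R\circ\Tr_R$ for some channel $\mathcal R:E\to E'$. Write
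\[
h_\beta(\cM)=\min_{\omega_{RE\tilde E}}H_\beta(A'|E'\tilde E)_{\cM(\omega)}\,,
\]
where $\tilde E$ is a reference system and $H_\beta$ is the non-optimised (``down-arrow'') sandwiched entropy. The generalised EAT rests on the chain rule~\cite[Lemma 3.6]{MFSR22}
\begin{equation}\label{eq:mfsr}
H_\alpha(AA'|E')_{\cM(\rho)}\ge H_\alpha(A|E)_\rho+h_{\frac1{2-\alpha}}(\cM)\,,\qquad \alpha\in(1,2)\,,
\end{equation}
valid for all states $\rho_{ARE}$. Here the order has moved from $\alpha$ to $1/(2-\alpha)$.

Later refinements for non-signalling processes retain this shift~\cite{AHT25,AMT24}; see~\cite{WBF26} for a survey. Without a secret memory, it can be avoided by using the optimised entropy $H^\uparrow_\alpha\ge H_\alpha$ throughout~\cite{FKRV25,AT25}. Wooltorton, Brown and Fawzi~\cite{WBF26} showed that with a memory, a chain rule with $H_\alpha^\uparrow$ in every term is false. Their counterexample satisfies the Markov condition, so it still obeys~\eqref{eq:mfsr} with $h_\alpha$ on the right. These results leave open whether the shift in~\eqref{eq:mfsr} reflects a real difference between Markov and non-signalling processes.

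\paragraph{Main results.}
We show that it does, and quantify the difference. All logarithms are natural. For $1<\alpha\le\beta<\infty$, let $L(\alpha,\beta,d)$ be the smallest $L$ such that
\begin{equation}\label{eq:loss}
H_\alpha(AA'|E')_{\cM(\rho)}\ge H_\alpha(A|E)_\rho+h_\beta(\cM)-L
\end{equation}
for all states $\rho_{ARE}$ and all non-signalling channels with $\dim A'\le d$. The other systems may have any finite dimension. We call $L(\alpha,\beta,d)$ the \emph{loss} and set $L(\alpha,\beta)=\sup_dL(\alpha,\beta,d)$. The loss is non-negative and non-increasing in $\beta$.

Applications take $\alpha=1+\delta$ with small $\delta$. In this regime, \eqref{eq:mfsr} says that the loss vanishes at $\beta=\alpha+\delta^2+O(\delta^3)$. Our first result describes what happens below this point.

\begin{theorem}\label{thm:profile}
Fix $\theta\in(0,1]$, and let $\alpha=1+\delta$ and $\beta=\alpha+\theta\delta^2$. Then
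\[
\lim_{\delta\searrow0}\ \delta\,L(\alpha,\beta)=\theta-1-\log\theta\,.
\]
\end{theorem}

The threshold order for a lossless chain rule is therefore $\alpha+(1+o(1))(\alpha-1)^2$. So the shift in~\eqref{eq:mfsr} is optimal to leading order, including its constant. Reducing it by any fixed fraction costs $\Theta(1/\delta)$ per round in the worst case.

Our second result treats a fixed order. It includes $\alpha\ge2$, where~\eqref{eq:mfsr} is unavailable.

\begin{theorem}\label{thm:loglog}
Fix $\alpha>1$. Uniformly over $d\ge2$ and $\beta\in[\alpha,\alpha+1]$, and with $1/0=\infty$,
\[
L(\alpha,\beta,d)=\frac1{\alpha-1}\log\min\Big\{\log d,\ \frac1{\beta-\alpha}\Big\}+O_\alpha(1)\,.
\]
\end{theorem}

In particular, there is a chain rule with no shift, and its optimal loss is $\frac{\log\log d}{\alpha-1}+O_\alpha(1)$. Theorem~\ref{thm:explicit} adds an explicit dimension-free bound for $\beta>\alpha$, which contains~\eqref{eq:mfsr} as a special case.

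The examples behind these two theorems have large alphabets. The threshold, however, is already visible for a single output bit. Let $V_d$ be the largest variance of $\log P(a)$, $a\sim P$, among distributions $P$ on $d$ letters. It is positive and at least $\frac14\log^2(d-1)$.

\begin{theorem}\label{thm:fixed}
Fix $d\ge2$ and $\theta\in[0,1)$, and let $\alpha=1+\delta$ and $\beta=\alpha+\theta\delta^2$. Then
\[
\liminf_{\delta\searrow0}\ \delta^{-2}L(\alpha,\beta,d)\ge\tfrac12(1-\theta)V_d\,.
\]
\end{theorem}

For fixed $d$, the scale $\delta^2$ is the correct one (Remark~\ref{rem:fixed}). With the usual choice $\delta\sim n^{-1/2}$, a loss of this size leaves the terms of order $n$ and $\sqrt n$ in the EAT unchanged.

These theorems are also statements about additivity. The loss equals the largest gap between $h_\beta$ and the regularisation of $h_\alpha$ (Lemma~\ref{lem:gap}). Hence $h_\alpha$ is non-additive by an unbounded amount for every $\alpha>1$, although its counterpart for $H^\uparrow_\alpha$ is additive~\cite{FKRV25,AT25}. For general pairs of channels, non-additivity of the relative entropy was found in~\cite{FFRS20}. Recent work on regularised channel divergences establishes continuity at order one~\cite{SS26,WY26}, a variational formula~\cite{SS26} and a dichotomy for attainment at finite block length~\cite{XF26}. Our question concerns the special pairs that define a conditional entropy. For these the gap vanishes at order one, and the problem is to find its size at higher orders.

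\paragraph{Proof sketch.}
Both directions revolve around a positive operator $G$ that acts like an energy. For the upper bounds, convex duality turns a bound on $h_\beta$ into a linear inequality involving such an operator. We show that the $n$-round problem is then controlled by a weighted Schatten norm of $(G+a)^{-1/\alpha}$, while the single-round inequality controls every resolvent $(G+b)^{-1}$. The loss measures how many scales $b$ can contribute at the same time. Counting them gives the upper bound in Theorem~\ref{thm:loglog}. Theorem~\ref{thm:profile} needs a finer count, in which a different cutoff is used at each scale.

For the lower bounds, Alice applies the filter $G^{-1/2}$ to a system supplied by Eve, announces whether it passed, and measures it. Over many rounds, Eve supplies an eigenvector of $G^{\otimes n}$ in which each individual system is spread over several eigenvalues of $G$. Conditioned on passing, such a state is not distorted by the filters. Eve can thus use coherence between energy scales which the filter would suppress in a single round. The announcements depend on Eve's input, which is allowed by non-signalling but need not respect the Markov condition.

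\paragraph{Sample application: devices with memory.}
Security proofs usually need only a bound on the larger quantity $H^\uparrow_\alpha(A^n|E_n)$. One might hope that this quantity, at least, accumulates at the rate $h_\alpha$. It does so for Markov processes~\cite{DFR20} and for processes without secret memory~\cite{FKRV25,AT25}. For general non-signalling processes it does not.

\begin{theorem}\label{thm:memory}
Fix $\theta\in[0,1)$, and let $\alpha=1+\delta$ and $\beta=\alpha+\theta\delta^2$ with $\delta>0$ sufficiently small. There is a $\Delta=\Delta(\alpha,\beta)>0$ such that, for infinitely many $n$, some non-signalling channels $\cM_1,\dots,\cM_n$ and some initial state satisfy
\[
H^\uparrow_\alpha(A^n|E_n)\le\sum_{i=1}^nh_\beta(\cM_i)-\Delta n\,.
\]
Each $A_i$ is a classical trit, the memory is a classical bit, and $E_n$ is classical. For $\beta=\alpha$ the same holds for every $\alpha>1$, with an output alphabet that depends on $\alpha$.
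\end{theorem}

We also show that if the single-round terms are optimised entropies as well, then the threshold is exactly $1/(2-\alpha)$ for every $\alpha\in(1,2)$ (Proposition~\ref{prop:up}). That case is much simpler, because a classical example suffices.

\paragraph{Future work.}
We do not determine the exact value of $\beta$ at which $L(\alpha,\beta)$ vanishes for a fixed $\alpha$; it may lie strictly below $1/(2-\alpha)$. We also do not estimate the constant $\Delta$ in Theorem~\ref{thm:memory}. In particular, it remains open whether the $\log\log d$ growth persists when the $n$-round entropy is $H_\alpha^\uparrow$.

\section{Preliminaries}

\subsection{Notation}
All systems are finite-dimensional, and $\norm{\cdot}_r$ is the Schatten norm. For a unit vector $\psi$ we write $\langle X\rangle_\psi=\bra\psi X\ket\psi$, and we identify $\psi$ with $\proj\psi$ where convenient. For $\sigma>0$ we use the weighted norm
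\[
\norm X_{r,\sigma}=\norm{\sigma^{\frac1{2r}}X\sigma^{\frac1{2r}}}_r\,,
\]
which is monotone on positive operators. Given orders $1<\alpha\le\beta$, we always write
\[
s=\frac1\alpha\,,\qquad t=\frac1\beta\,,\qquad p=\frac1{1-s}\,,\qquad q=\frac1{1-t}\,,\qquad c=\frac qp\le1\,.
\]
Note that $c(1-t)=1-s$, or equivalently $s-ct=1-c$.

\subsection{R\'enyi entropies}
For $\gamma>1$, let $D_\gamma(\rho\|\sigma)=\frac1{\gamma-1}\log\Tr[(\sigma^{\frac{1-\gamma}{2\gamma}}\rho\,\sigma^{\frac{1-\gamma}{2\gamma}})^\gamma]$, with the usual conventions on supports. The two conditional entropies are
\[
H_\gamma(A|E)=-D_\gamma(\rho_{AE}\|\one_A\otimes\rho_E)\,,\qquad H^\uparrow_\gamma(A|E)=\sup_{\text{states }\tau_E}-D_\gamma(\rho_{AE}\|\one_A\otimes\tau_E)\,.
\]
Both are additive on product states, non-increasing in $\gamma$, at most $\log\dim A$, and non-decreasing under channels on $E$~\cite{Tom16}. For classical $B$,
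\begin{align}
e^{(1-\gamma)H_\gamma(A|BE)}&=\sum_b\Pr[b]\,e^{(1-\gamma)H_\gamma(A|E,B=b)}\,,\label{eq:down}\\
e^{\frac{1-\gamma}\gamma H^\uparrow_\gamma(A|BE)}&=\sum_b\Pr[b]\,e^{\frac{1-\gamma}\gamma H^\uparrow_\gamma(A|E,B=b)}\,.\label{eq:up}
\end{align}
For a pure state $\rho_{AEF}$, the duality relation of~\cite{TBH14} reads
\begin{equation}\label{eq:dual}
e^{(1-\gamma)H_\gamma(A|E)}=Q_\gamma(\rho_{AF})\,,\qquad\text{where } Q_\gamma(S)=\norm{\Tr_A[S^{1/\gamma}]}_\gamma^\gamma\,.
\end{equation}
The function $Q_\gamma$ is homogeneous of degree one and concave on positive operators~\cite{CL99}. Being non-negative, it is therefore also monotone.

For a channel $\cM:X\to AE$, let $h_\gamma(\cM)=\min_\omega H_\gamma(A|E\tilde E)_{\cM(\omega)}$ as before; pure inputs suffice. An output memory $R'$, if present, is traced out. By subadditivity,
\[
h_\alpha^\reg(\cM):=\lim_{n\to\infty}\tfrac1nh_\alpha(\cM^{\otimes n})=\inf_n\tfrac1nh_\alpha(\cM^{\otimes n})\,.
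\]

\begin{lemma}\label{lem:gap}
$L(\alpha,\beta,d)=\sup\{h_\beta(\cM)-h_\alpha^\reg(\cM)\}$, where $\cM:X\to AE$ ranges over all channels with $\dim A\le d$.
\end{lemma}
\begin{proof}
We use \cite[Theorem 3.1]{MFSR22}. It states that for all $\alpha>1$, a channel $\mathcal E$ on $YR$, and a completely positive map $\mathcal F$ on $YR$ that factors through $\Tr_R$,
\[
D_\alpha(\mathcal E(\rho_{YR})\|\mathcal F(\sigma_{YR}))\le D_\alpha(\rho_Y\|\sigma_Y)+\lim_{n\to\infty}\tfrac1n\sup_\omega D_\alpha(\mathcal E^{\otimes n}(\omega)\|\mathcal F^{\otimes n}(\omega))\,.
\]
Here $\rho$ is a state, $\sigma\ge0$, and $\omega$ may include a reference. For non-signalling $\cM$, take $Y=AE$, $\mathcal E=\mathrm{id}_A\otimes(\Tr_{R'}\circ\cM)$, $\mathcal F=\one_{A'}\otimes(\Tr_{A'}\circ\,\mathcal E)$ and $\sigma=\one_A\otimes\rho_{RE}$. This gives $H_\alpha(AA'|E')\ge H_\alpha(A|E)+h_\alpha^\reg(\cM)$, which proves ``$\le$''.

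Conversely, apply $\cM:X\to AE$ to $X_1,\dots,X_n$ one after another. Let the side information consist of the reference, the unused inputs and the $E$-outputs so far. There is no memory, so each step is non-signalling. Its single-round entropy is $h_\beta(\cM)$, since idle systems can be absorbed into the reference. Iterating~\eqref{eq:loss} gives $h_\alpha(\cM^{\otimes n})\ge n(h_\beta(\cM)-L(\alpha,\beta,d))$.
\end{proof}

\subsection{Norm inequalities}
The Araki--Lieb--Thirring inequality~\cite{Ara90} states that for $X,Y\ge0$, $u\in(0,1]$ and $r>0$,
\begin{equation}\label{eq:alt}
\Tr\big[(Y^{u/2}X^uY^{u/2})^{r/u}\big]\le\Tr\big[(Y^{1/2}XY^{1/2})^r\big]\,.
\end{equation}
With $Y=\sigma^{1/q}$, $u=c$ and $r=q$, it becomes
\begin{equation}\label{eq:alt2}
\norm{X^c}_{p,\sigma}\le\norm X_{q,\sigma}^c\,.
\end{equation}
We also use that for a completely positive map $\Psi$ and $r\ge1$, the norm $\norm\Psi_{r\to r}$ is attained on positive inputs and satisfies $\norm{\Psi^{\otimes n}}_{r\to r}=\norm\Psi_{r\to r}^n$~\cite{DJKR06}.

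\section{Chain rules with a reduced shift}

This section proves the upper bounds. We first reduce them to a question about two matrices. We then answer that question in three ways: explicitly, for fixed $\alpha$, and for $\alpha$ close to one.

\subsection{Reduction to a single copy}

\begin{definition}[Admissible pair]
A pair $(G,\sigma)$ of positive definite operators is \emph{admissible} if $\Tr[S^t\sigma^{1-t}]\le\Tr[GS]^t$ for all $S\ge0$.
\end{definition}

The next lemma combines two known ideas: linear certificates that tensorise, as in~\cite{FFF24}, and multiplicativity of Schatten norms, as in~\cite{DJKR06,FKRV25}.

\begin{lemma}\label{lem:reduce}
For every $a\ge0$,
\[
L(\alpha,\beta,d)\le p\log\Big((1+a)^s\sup\norm{(G+a)^{-s}}_{p,\sigma}\Big)\,,
\]
where the supremum is over admissible pairs with $\Tr\sigma\le d^2$.
\end{lemma}
\begin{proof}
Fix $\cM:X\to AE$ with $\dim A\le d$, and fix $h<h_\beta(\cM)$. Dilate $\cM$ to an isometry into $AEF$ and trace out $E$, obtaining a channel $\Lambda:X\to AF$. By~\eqref{eq:dual}, the compact convex set of output states of $\Lambda$ is disjoint from the closed convex set
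\[
\mathcal K=\{S\ge0:Q_\beta(S)\ge e^{(1-\beta)h}\}\,.
\]
Separate the two sets strictly by a functional $\Tr[G\,\cdot\,]$ that is larger on $\mathcal K$. Since $\mathcal K$ is closed under adding positive operators, $G\ge0$. The separating value is then positive, and we normalise it to $1$. By homogeneity,
\begin{equation}\label{eq:cert}
\Lambda^\dagger(G)\le\one\qquad\text{and}\qquad Q_\beta(S)\le e^{(1-\beta)h}\Tr[GS]\quad\text{for all }S\ge0\,.
\end{equation}
In particular, $G>0$. For a full-rank state $\tau_F$, put $\sigma_\tau=e^h\one_A\otimes\tau_F$. H\"older's inequality gives $\Tr[S^t\sigma_\tau^{1-t}]\le e^{(1-t)h}Q_\beta(S)^t\le\Tr[GS]^t$. So $(G,\sigma_\tau)$ is admissible, and $\Tr\sigma_\tau\le d^2$ because $h\le\log d$.

Let $W=(G+a)/(1+a)$, $W_n=W^{\otimes n}$ and $\Psi(Y)=\Tr_A[W^{-s/2}YW^{-s/2}]$. As $\Lambda^\dagger$ is unital, $\Lambda^\dagger(W)\le\one$. Every output state $S$ of $\Lambda^{\otimes n}$ therefore has $\Tr[W_nS]\le1$. Multiplicativity and~\eqref{eq:alt} yield
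\[
Q_\alpha(S)=\norm{\Psi^{\otimes n}(W_n^{s/2}S^sW_n^{s/2})}_\alpha^\alpha\le\norm\Psi_{\alpha\to\alpha}^{n\alpha}\Tr[W_nS]\le\norm\Psi_{\alpha\to\alpha}^{n\alpha}\,.
\]
Hence $h_\alpha^\reg(\cM)\ge-p\log\norm\Psi_{\alpha\to\alpha}$. Finally,
\[
\norm\Psi_{\alpha\to\alpha}=\norm{\Psi^\dagger}_{p\to p}=\sup_\tau\norm{W^{-s/2}(\one_A\otimes\tau^{1/p})W^{-s/2}}_p=e^{-h/p}\sup_\tau\norm{W^{-s}}_{p,\sigma_\tau}\,.
\]
Let $h\nearrow h_\beta(\cM)$ and apply Lemma~\ref{lem:gap}.
\end{proof}

\begin{lemma}\label{lem:res}
Let $C_t=t^t(1-t)^{1-t}\le1$. For an admissible pair and $b>0$,
\[
\norm{(G+b)^{-1}}_{q,\sigma}=\norm{\sigma^{\frac1{2q}}(G+b)^{-1/2}}_{2q}^2\le C_t\,b^{t-1}\,.
\]
\end{lemma}
\begin{proof}
Let $\frac1r=\frac12+\frac1{2q}$. Write an arbitrary operator as $X=S^{1/2}U$, with $S=XX^\dagger$ and $U$ unitary. By H\"older's inequality, admissibility and the weighted AM--GM inequality,
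\[
\norm{\sigma^{\frac1{2q}}X}_r^2\le\norm{\sigma^{\frac1{2q}}S^{t/2}}_2^2\,\norm{S^{\frac1{2q}}}_{2q}^2\le\Tr[GS]^t\Tr[S]^{1-t}\le C_tb^{t-1}\Tr[(G+b)S]\,.
\]
Thus $T=\sigma^{\frac1{2q}}(G+b)^{-1/2}$ satisfies $\norm{TY}_r^2\le C_tb^{t-1}\norm Y_2^2$ for all $Y$. The choice $Y=|T|^q$ has $\norm{TY}_r/\norm Y_2=\norm T_{2q}$.
\end{proof}

\subsection{An explicit chain rule}

\begin{theorem}\label{thm:explicit}
Let $1<\alpha<\beta<\infty$ with $(2-\alpha)\beta\le1$, and let $g(x)=x^x(1-x)^{1-x}\sin(\pi x)$. Then
\[
L(\alpha,\beta)\le\frac\alpha{\alpha-1}\log\frac{g(1/\alpha)}{g(c)}\,,\qquad\text{where } c=\frac{\beta(\alpha-1)}{\alpha(\beta-1)}\,.
\]
\end{theorem}

At $\beta=1/(2-\alpha)$ we have $c=1/\alpha$, which recovers~\eqref{eq:mfsr}. For $\alpha\ge2$ the theorem applies to every $\beta>\alpha$, and the bound tends to zero as $\beta\to\infty$.

\begin{proof}
The assumptions say that $s\le c<1$. Lemma~\ref{lem:res} and~\eqref{eq:alt2} give $\norm{(G+b)^{-c}}_{p,\sigma}\le C_t^cb^{s-1}$. If $c>s$, we insert this into the beta integral
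\[
(G+a)^{-s}=\frac1{\mathrm B(c-s,s)}\int_0^\infty y^{c-s-1}(G+a+y)^{-c}\,dy
\]
and obtain, for $a>0$,
\[
\norm{(G+a)^{-s}}_{p,\sigma}\le C_t^ca^{c-1}\frac{\mathrm B(c-s,1-c)}{\mathrm B(c-s,s)}=C_t^ca^{c-1}\frac{\sin\pi s}{\sin\pi c}\,.
\]
If $c=s$, the resulting bound holds directly. Choose $a=(1-c)/(ct)$, so that $1+a=s/(ct)$. Using $s-ct=1-c$, we find
\[
(1+a)^sa^{c-1}C_t^c=\frac{s^s(1-s)^{1-s}}{c^c(1-c)^{1-c}}\,.
\]
The claim follows from Lemma~\ref{lem:reduce}.
\end{proof}

\subsection{Fixed orders}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:loglog}]
Let $(G,\sigma)$ be admissible with $\Tr\sigma\le d^2$. Let $\Pi_0$ be the spectral projector of $G$ for $(0,1]$, and $\Pi_j$ the one for $(e^{j-1},e^j]$, $j\ge1$. Define
\[
T=\sum_je^{-jt}\,\Pi_j\sigma^{1/q}\Pi_j\,,\qquad S=\sum_je^{-j}\,\Pi_jT^q\,.
\]
Then $\Tr[S^t\sigma^{1-t}]=\Tr T^q$ and $\Tr[GS]\le\Tr T^q$, so admissibility forces $\Tr T^q\le1$. In other words, the numbers $u_j=e^{-jtq}\norm{\Pi_j}_{q,\sigma}^q$ sum to at most $1$. By~\eqref{eq:alt2}, $\norm{\Pi_j}_{p,\sigma}\le e^{jct}u_j^{1/p}$.

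Let $J=\lceil2(\alpha-1)\log d\rceil$. We have
\[
(G+1)^{-s}\le\sum_{j=0}^Je^{-(j-1)s}\,\Pi_j+e^{-Js}\one\,,\qquad e^{-Js}\norm\one_{p,\sigma}\le e^{-Js}d^{2/p}\le1\,.
\]
The triangle and H\"older inequalities now give
\[
\norm{(G+1)^{-s}}_{p,\sigma}\le e^s\sum_{j=0}^Je^{-j(1-c)}u_j^{1/p}+1\le2(eN)^s\,,\qquad N=\sum_{j=0}^Je^{-j\alpha(1-c)}\,.
\]
Since $\alpha(1-c)=\frac{\beta-\alpha}{\beta-1}$, we have $N\le\min\{J+1,\,1+\frac{\beta-1}{\beta-\alpha}\}$. Apply Lemma~\ref{lem:reduce} with $a=1$ and note that $ps=1/(\alpha-1)$.
\end{proof}

\subsection{Orders close to one}

In the regime of Theorem~\ref{thm:profile}, Theorem~\ref{thm:explicit} gives only $\delta L\le-\log\theta+o(1)$. The triangle inequality is wasteful there, because no single test operator is optimal for all the resolvents. We therefore fix the test operator first.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:profile}]
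Put $\kappa=1-c$. As $\delta\to0$, we have $\kappa\sim\theta\delta$ and $1-s\sim1-t\sim\delta$. All $o(1)$ terms below depend only on $\delta$ and $\theta$. By Lemma~\ref{lem:reduce} with $a=\delta$, it suffices to prove that every admissible pair satisfies
\begin{equation}\label{eq:goal}
\norm{(G+\delta)^{-s}}_{p,\sigma}\le\max_{y\ge0}\,(1+y)e^{-\theta y}+o(1)=\frac{e^{\theta-1}}\theta+o(1)\,.
\end{equation}
The left-hand side is the supremum, over full-rank states $\omega$, of $I=\Tr[\xi^\dagger(G+\delta)^{-s}\xi]$ with $\xi=\sigma^{\frac1{2p}}\omega^{s/2}$. Fix $\omega$. The representation $x^{-s}=\frac{\sin\pi s}\pi\int_0^\infty\frac{y^{-s}}{x+y}\,dy$ and the bound $\sin\pi s\le\pi(1-s)$ give
\begin{equation}\label{eq:I}
I\le(1-s)\int_\delta^\infty(b-\delta)^{-s}\,\norm{(G+b)^{-1/2}\xi}_2^2\,db\,.
\end{equation}

\emph{Step 1: a cutoff.} Diagonalise $\sigma=\sum_i\sigma_i\proj{e_i}$ and $\omega=\sum_j\omega_j\proj{e_j'}$. Let $z$ be the random variable that takes the value $z_{ij}=\frac1q\log(\sigma_i/\omega_j)$ with probability $\omega_j|\langle e_i|e'_j\rangle|^2$, as in~\cite{NS09}. For a function $f$, define
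\[
T_f=\sum_{i,j}f(z_{ij})\,\proj{e_i}\,\proj{e'_j}\,.
\]
Then
\[
\norm{T_f\,\omega^{1/2}}_2^2=\E|f(z)|^2\,,\qquad\xi=T_{e^{cz/2}}\,\omega^{1/2}\,,\qquad T_{e^{z/2}f}\,\omega^{1/2}=\sigma^{\frac1{2q}}\,T_f\,\omega^{t/2}\,.
\]
Let $F(z)=e^{-\kappa z/2}$ for $z\ge0$ and $F(z)=e^{z/2}$ for $z<0$. We have $F(z)=\int\hat F(u)e^{\mathrm iuz}du$ with
\[
\hat F(u)=\frac{1+\kappa}{4\pi\,(\kappa/2+\mathrm iu)(1/2-\mathrm iu)}\,,
\]
and $\int|\hat F|\le\kappa^{-1/2}$ by Cauchy--Schwarz. Each $T_{e^{\mathrm iuz}}=\sigma^{\mathrm iu/q}\omega^{-\mathrm iu/q}$ is unitary. Hence every translate $f$ of $F$ satisfies $\norm{T_f}_\infty^2\le1/\kappa$. By~\eqref{eq:alt},
\begin{equation}\label{eq:cut}
\norm{T_f\,\omega^{t/2}}_{2\beta}^2\le\Tr\big[\omega\,(T_f^\dagger T_f)^\beta\big]^t\le\kappa^{t-1}\big(\E f(z)^2\big)^t\le\E f(z)^2+o(1)\,.
\end{equation}
The last step uses $0\le f\le1$, $x^t\le x+1-t$ and $\kappa^{t-1}\to1$.

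\emph{Step 2: one scale.} For $b>\delta$, put $z_b=\log(\delta b^t)$, $m_b=e^{-\kappa z_b}$ and $F_b(z)=F(z-z_b)$. Split
\[
e^{cz/2}=m_b^{1/2}e^{z/2}F_b(z)+r_b(z)\,.
\]
The remainder $r_b$ vanishes for $z\ge z_b$. For $z<z_b$, the other two terms both lie in $[0,e^{cz_b/2}]$. Thus $r_b^2\le e^{cz_b}=m_b\delta b^t$ everywhere. Apply H\"older's inequality and Lemma~\ref{lem:res} to the first part of $\xi$, and $G+b\ge b$ to the second. Together with~\eqref{eq:cut}, this gives
\begin{equation}\label{eq:scale}
\norm{(G+b)^{-1/2}\xi}_2^2\le m_bb^{t-1}\Big(\norm{T_{F_b}\omega^{t/2}}_{2\beta}+\sqrt\delta\Big)^2\le m_bb^{t-1}\big(\E F_b(z)^2+o(1)\big)\,.
\end{equation}

\emph{Step 3: all scales.} Let $w(db)=(1-s)(b-\delta)^{-s}b^{t-1}db$ on $(\delta,\infty)$. Fix a real $z$ and write $z_+=\max\{z,0\}$. The quantity $m_bF_b(z)^2$ is at most $m_b$. It equals $e^{-\kappa z}$ if $z_b\le z$, and $m_be^{z-z_b}$ otherwise.

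The interval $(\delta,1]$ has $w$-measure at most $\delta^{t-1}=1+o(1)$. On it we have $2\log\delta\le z_b\le0$. Hence $m_b=1+o(1)$ and $m_bF_b(z)^2\le(1+o(1))e^{-\kappa z_+}$ there.

For $b>1$ we have $z_b>\log\delta$ and, since $t\le s$, also $w(db)\le(1+o(1))\,\delta\,dz_b$. The integrals of $m_bF_b(z)^2\,dz_b$ over $(\log\delta,0]$, $(0,z_+]$ and $(z_+,\infty)$ are at most $\delta^{-\kappa}\log(1/\delta)$, $z_+e^{-\kappa z_+}$ and $1$, respectively. Also $\int_{\log\delta}^\infty m_b\,dz_b=\delta^{-\kappa}/\kappa$. Altogether, uniformly in $z$,
\[
\int m_b\,w(db)=O_\theta(1)\,,\qquad\int m_bF_b(z)^2\,w(db)\le(1+o(1))(1+\delta z_+)e^{-\kappa z_+}+o(1)\,.
\]
Insert~\eqref{eq:scale} into~\eqref{eq:I} and exchange the expectation with the integral. Since $\kappa/\delta\to\theta$, we obtain~\eqref{eq:goal}.
\end{proof}

\section{Lower bounds on the loss}

All our lower bounds on $L$ come from one family of channels. We first analyse its behaviour in one round and in many rounds, and then choose its parameters.

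\subsection{Filtered measurements}

\begin{definition}[Filtered measurement]
Let $G=\sum_{j=0}^{m-1}x_j\proj j\ge\one$, and let $\{\Gamma_a\}_{a=1}^d$ be a POVM on $\mathbb C^m$. The \emph{filtered measurement} $\cM$ has a secret outcome $A\in\{1,\dots,d\}$ and a public outcome $B\in\{\mathrm{pass},0,\dots,m-1\}$. Its POVM elements are
\[
G^{-1/2}\Gamma_aG^{-1/2}\quad\text{for }(a,\mathrm{pass})\,,\qquad\tfrac1d\big(1-x_j^{-1}\big)\proj j\quad\text{for }(a,j)\,.
\]
\end{definition}

So a system that fails the filter has its label $j$ announced, and the output is then uniform. For $S\ge0$, define
\[
\Phi_\gamma(S)=\sum_a\Tr\big[(S^{\frac1{2\gamma}}\Gamma_aS^{\frac1{2\gamma}})^\gamma\big]\,.
\]
For a unit vector this reduces to $\Phi_\gamma(\psi)=\sum_a\langle\Gamma_a\rangle_\psi^\gamma$.

\begin{lemma}\label{lem:one}
A filtered measurement satisfies
\[
e^{(1-\beta)h_\beta(\cM)}=\max_{S\ge0,\ \Tr[GS]=1}\ \Phi_\beta(S)+d^{1-\beta}(1-\Tr S)\,.
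\]
\end{lemma}
\begin{proof}
Purify an input $\omega$, and put $K=G^{-1/2}\omega^{1/2}$ and $S=KK^\dagger$. On outcome $(a,\mathrm{pass})$, the unnormalised state of the reference is the transpose of $K^\dagger\Gamma_aK$. By polar decomposition, $K^\dagger\Gamma_aK$ equals $S^{1/2}\Gamma_aS^{1/2}$ up to a unitary that does not depend on $a$. The latter operators sum to $S$, so the event $B=\mathrm{pass}$ contributes $\Phi_\beta(S)$ to~\eqref{eq:down}. With the remaining probability $1-\Tr S$, the output is uniform and independent of the reference.
\end{proof}

For $k=(k_0,\dots,k_{m-1})$, the \emph{Dicke state} $\ket{D_k}$ on $|k|=\sum_jk_j$ systems is the normalised uniform superposition of all strings in which $j$ occurs $k_j$ times. The next criterion resembles the variational formula of~\cite{SS26}, whose proof also decomposes a tensor power into eigenspaces. We give a direct argument, because Section~\ref{sec:app} needs inputs that leave Eve with only classical information.

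\begin{lemma}\label{lem:many}
Let $\lambda=d^{1-\alpha}$, $r>\lambda$ and $W=\lambda\one+(r-\lambda)G$. Suppose that some unit vector satisfies $\Phi_\alpha(\psi)>\langle W^s\rangle_\psi^\alpha$. Then for some $n$ there is a Dicke input to $\cM^{\otimes n}$ with
\[
H_\alpha(A^n|B^n)<-\frac{n\log r}{\alpha-1}\,.
\]
In particular, $h_\alpha^\reg(\cM)<-\frac{\log r}{\alpha-1}$.
\end{lemma}
\begin{proof}
Suppose instead that $e^{(1-\alpha)H_\alpha(A^n|B^n)}\le r^n$ for all $n$ and all Dicke inputs. Extend $\Phi_\alpha$ to several systems using the product POVM. Feed in $\ket{D_{k+l}}$, and consider the announcements in which each label $j$ occurs exactly $l_j$ times. Given any one of them, the systems that pass are in the state $\ket{D_k}$, and the other $|l|$ outputs are uniform. The POVM for $B$ is diagonal, so the total probability of these announcements is a product of binomial probabilities. By~\eqref{eq:down},
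\[
r^{|k|+|l|}\ge\Phi_\alpha(D_k)\,\lambda^{|l|}\prod_j\binom{k_j+l_j}{l_j}x_j^{-k_j}\big(1-x_j^{-1}\big)^{l_j}\,.
\]
Put $z_j=\lambda(1-x_j^{-1})/r\in[0,1)$. As a function of $l_j$, the expression $\binom{k_j+l_j}{l_j}z_j^{l_j}(1-z_j)^{k_j+1}$ is a probability distribution with mean $O(k_j+1)$. By Markov's inequality, one of its values is $\Omega(1/(k_j+1))$. Choosing $l$ accordingly, we get for $|k|=N$
\[
\Phi_\alpha(D_k)\le O(N^m)\prod_jW_j^{k_j}\,,
\]
where $W_j=rx_j(1-z_j)=\lambda+(r-\lambda)x_j$ are the eigenvalues of $W$.

Now expand $\ket\psi^{\otimes N}=\sum_{|k|=N}\psi_k\ket{D_k}$. This sum has at most $(N+1)^m$ terms, and $\sum_k|\psi_k|^2\prod_jW_j^{sk_j}=\langle W^s\rangle_\psi^N$. The map $\xi\mapsto(\sum_{a^N}\norm{\Gamma_{a^N}^{1/2}\xi}^{2\alpha})^{\frac1{2\alpha}}$ is a norm, where $\Gamma_{a^N}=\bigotimes_i\Gamma_{a_i}$. The triangle inequality and Cauchy--Schwarz give
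\[
\Phi_\alpha(\psi)^{\frac N{2\alpha}}\le\sum_k|\psi_k|\,\Phi_\alpha(D_k)^{\frac1{2\alpha}}\le\mathrm{poly}(N)\,\langle W^s\rangle_\psi^{N/2}\,.
\]
For large $N$, this contradicts the hypothesis.
\end{proof}

\subsection{Large alphabets}\label{sec:large}

We now single out one outcome, with a rank-one POVM element spread over many eigenvalues of $G$. Define
\begin{equation}\label{eq:f}
f(x)=\frac{x^t}{tx+1-t}\le\min\Big\{\frac{x^{t-1}}t,\ \frac{x^t}{1-t}\Big\}\,.
\end{equation}

\begin{lemma}\label{lem:rankone}
Let $x_j\ge1$ and $w_j>0$ for $0\le j<m$. Put $Z=\sum_jw_jx_j^t$ and $U=\sup_{\nu>0}\sum_jw_jf(x_j/\nu)$. For $d\ge2$,
\[
L(\alpha,\beta,d)\ge p\log\sum_jw_jx_j^{t-s}-q\log U-\log m-(p-q)\log Z-\epsilon_d\,,
\]
where $\epsilon_d=\frac1{\beta-1}\log\big(1+\big[\frac{(Z/U)^q}{m(d-1)}\big]^{\beta-1}\big)$.
\end{lemma}
\begin{proof}
Let $\ket\phi=\sum_j(w_jx_j^t/Z)^{1/2}\ket j$. Take $\Gamma_1=\proj\phi$ and $\Gamma_a=(\one-\proj\phi)/(d-1)$ for $a>1$.

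Given a unit vector $\xi$, put $\nu=\langle G\rangle_\xi$ and $K=t\nu^{t-1}G+(1-t)\nu^t\one$. By Cauchy--Schwarz,
\[
|\langle\phi|\xi\rangle|^2\le\langle K^{-1}\rangle_\phi\langle K\rangle_\xi=\frac1Z\sum_jw_jf(x_j/\nu)\,\nu^t\le\frac UZ\,\langle G\rangle_\xi^t\,.
\]
If $S=\sum_i\lambda_i\proj{\xi_i}$ is a spectral decomposition and $\Tr[GS]=1$, it follows that
\[
\langle S^t\rangle_\phi\le\frac UZ\sum_i\big(\lambda_i\langle G\rangle_{\xi_i}\big)^t\le\frac UZ\,m^{1-t}\,.
\]
Moreover, $\Phi_\beta(S)\le\langle S^t\rangle_\phi^\beta+(d-1)^{1-\beta}\Tr S$. Lemma~\ref{lem:one} thus gives
\begin{equation}\label{eq:hone}
h_\beta(\cM)\ge q\log(Z/U)-\log m-\epsilon_d\,.
\end{equation}

For many rounds, take $\ket\psi\propto G^{-s}\ket\phi$. Then $\Phi_\alpha(\psi)\ge|\langle\phi|\psi\rangle|^{2\alpha}=\langle G^{-s}\rangle_\phi^\alpha\langle G^s\rangle_\psi^\alpha$. Since $W\le rG$, Lemma~\ref{lem:many} applies whenever $d^{1-\alpha}<r<\langle G^{-s}\rangle_\phi^\alpha$. Therefore
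\begin{equation}\label{eq:hmany}
h_\alpha^\reg(\cM)\le h_*:=-p\log\langle G^{-s}\rangle_\phi=p\log Z-p\log\sum_jw_jx_j^{t-s}\,.
\end{equation}
If there is no such $r$, then $h_*\ge\log d$ and~\eqref{eq:hmany} is trivial. Subtract~\eqref{eq:hmany} from~\eqref{eq:hone} and use Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:profile}]
Fix $m\ge2$ and $\eta>0$. Take $x_j=e^{j\eta/\delta}$, with $w_j=1-e^{-\eta}$ for $j<m-1$ and $w_{m-1}=1$. These weights satisfy $\sum_{j\ge i}w_je^{-(j-i)\eta}=1$ for every $i$.

We claim that $U\le1+o(1)$ as $\delta\to0$. Fix $\nu$. By~\eqref{eq:f}, the indices with $x_j/\nu<\delta^2$ contribute at most $m\delta^{2t}/(1-t)=o(1)$. If there are other indices, let $i$ be the smallest. For $j\ge i$,
\[
f(x_j/\nu)\le\tfrac1t\big(\delta^2e^{(j-i)\eta/\delta}\big)^{t-1}=(1+o(1))\,e^{-(j-i)\eta}\,.
\]
Both estimates are uniform in $\nu$, which proves the claim.

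Furthermore, $\delta p\to1$, $\delta q\to1$, $p-q\to\theta$, $x_j^{t-s}\to1$ and $\delta\log Z\to(m-1)\eta$. Letting first $d\to\infty$ and then $\delta\to0$ in Lemma~\ref{lem:rankone} gives
\[
\liminf_{\delta\searrow0}\delta L(\alpha,\beta)\ge\log\big(1+(m-1)(1-e^{-\eta})\big)-\theta(m-1)\eta\,.
\]
With $\eta=y/(m-1)$ and $m\to\infty$, the right-hand side tends to $\log(1+y)-\theta y$. Its supremum over $y>0$ is $\theta-1-\log\theta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:loglog}]
Let $m=\lfloor\min\{\frac{\log(d-1)}{2p},\frac1{\beta-\alpha}\}\rfloor$. If $m=0$, then $d=O_\alpha(1)$ and the bound $L\ge0$ suffices. Otherwise take $x_j=e^j$ and $w_j=1$. Summing the two geometric series given by~\eqref{eq:f} shows that $U=O_\alpha(1)$, and $U\ge f(1)=1$. Next, $Z\le e^{2m}$. Hence $(Z/U)^q\le d-1$ and $\epsilon_d=O_\alpha(1)$. Since $p-q\le(\beta-\alpha)/(\alpha-1)^2$, we also have $(p-q)\log Z=O_\alpha(1)$. Finally, $s-t\le\beta-\alpha$ gives $x_j^{t-s}\ge1/e$. Lemma~\ref{lem:rankone} now yields
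\[
L(\alpha,\beta,d)\ge(p-1)\log m-O_\alpha(1)\,.
\]
This is the claim, as $p-1=1/(\alpha-1)$.
\end{proof}

\subsection{Fixed alphabets}

For a fixed alphabet, we start from a pure state $\psi$ whose measurement yields a chosen distribution. The filter is designed to cancel the gradient of the entropy at $\psi$ and to penalise mixed states.

\begin{proposition}\label{prop:fixed}
Let $P$ be a distribution on $d$ letters with full support, entropy $H(P)$ and $V=\mathrm{Var}(\log P(a))$. Let $H(P)<h<\log d$, and put $\mu=h-H(P)$ and $D=\log d-h$. Suppose that $\theta,u\ge0$ satisfy
\begin{equation}\label{eq:cond}
2u(1+\mu/D)+\theta(V+\mu^2+\mu D)<V\,.
\end{equation}
Let $\alpha=1+\delta$ and $\beta=\alpha+\theta\delta^2$ with $\delta>0$ sufficiently small. Then there is a filtered measurement with $d$ secret outcomes such that $h_\beta(\cM)\ge h$, while $H_\alpha(A^n|B^n)<n(h-u\delta^2)$ for some $n$ and some Dicke input.
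\end{proposition}
\begin{proof}
Take $\Gamma_a=\proj a$ on $\mathbb C^d$ and $\ket\psi=\sum_a\sqrt{P(a)}\ket a$. The operator $G$ will be diagonal in a different basis. Put $\varepsilon=\beta-1\sim\delta$ and $\tilde\Phi_\gamma=e^{(\gamma-1)h}\Phi_\gamma$. Let $Y=h+\log P(a)$, regarded both as a random variable under $P$ and as a diagonal operator. Then $\E Y=\mu$ and $\tilde\Phi_\gamma(\psi)=\E e^{(\gamma-1)Y}$. Define
\[
\Pi=\one-\proj\psi\,,\qquad\ket v=\beta\,\Pi e^{\varepsilon Y}\ket\psi\,,\qquad J=\ket v\!\bra\psi+\ket\psi\!\bra v\,,
\]
and note that $\norm v^2=(V+o(1))\delta^2$. Implicit constants below do not depend on $\delta$ or on the states.

\emph{Step 1: a linear upper bound.} For unit vectors $\xi$, we have $\tilde\Phi_\beta(\xi)=e^{\varepsilon h}\sum_a|\xi_a|^{2+2\varepsilon}$. Consider the function $\varepsilon^{-1}(\tilde\Phi_\beta(\xi)-\tilde\Phi_\beta(\psi)-\langle J\rangle_\xi)$ on projective space. It is bounded uniformly in $\varepsilon$. So are its second derivatives in a fixed neighbourhood of $\psi$, because $P$ has full support. By the choice of $v$, it vanishes at $\psi$ together with its gradient. Hence
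\begin{equation}\label{eq:pure}
\tilde\Phi_\beta(\xi)\le\tilde\Phi_\beta(\psi)+\langle J\rangle_\xi+O(\varepsilon)\langle\Pi\rangle_\xi\,.
\end{equation}

Now let $S=\sum_i\lambda_i\proj{\xi_i}$ be the spectral decomposition of a state, and let $y=\Tr[\Pi S]$. The largest eigenvalue is at least $\max\{1-y,1/d\}$, and the others are at most $y$. From $\lambda^t-\lambda\le\varepsilon\lambda^t\log(1/\lambda)$ we get $\sum_i(\lambda_i^t-\lambda_i)=O(\varepsilon y^{9/10})$. Since $\Phi_\beta(S)^t$ is the $\ell_\beta$-norm of the diagonal of $S^t$, Minkowski's inequality and concavity of $x^t$ give
\[
\tilde\Phi_\beta(S)^t\le\sum_i\lambda_i^t\,\tilde\Phi_\beta(\xi_i)^t\le\Big(\sum_i\lambda_i\tilde\Phi_\beta(\xi_i)\Big)^t+O(\varepsilon y^{9/10})\,.
\]
Raising this to the power $\beta$ and using~\eqref{eq:pure}, we find a constant $C$ such that
\[
\tilde\Phi_\beta(S)\le\tilde\Phi_\beta(\psi)+\Tr[JS]+C\varepsilon y^{9/10}\,.
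\]
Moreover, $Cy^{9/10}\le\varepsilon^{-1/4}y+C^{10}\varepsilon^{9/4}$. By homogeneity, $\tilde\Phi_\beta(S)\le\Tr[TS]$ for all $S\ge0$, where
\[
T=\big(\E e^{\varepsilon Y}+C^{10}\varepsilon^{13/4}\big)\one+J+\varepsilon^{3/4}\Pi\,.
\]

\emph{Step 2: one round.} We have $\E e^{\varepsilon Y}\ge1+\varepsilon\mu$ and $J+\varepsilon^{3/4}\Pi\ge-\varepsilon^{-3/4}\norm v^2\one=-O(\varepsilon^{5/4})\one$. Thus $T\ge\one$ for small $\delta$, and we may define the filter by
\[
G=\frac{T-e^{-\varepsilon D}\one}{1-e^{-\varepsilon D}}\ge\one\,.
\]
If $\Tr[GS]=1$, then $\tilde\Phi_\beta(S)+e^{-\varepsilon D}(1-\Tr S)\le\Tr[(T-e^{-\varepsilon D}\one)S]+e^{-\varepsilon D}=1$. By Lemma~\ref{lem:one}, $h_\beta(\cM)\ge h$.

\emph{Step 3: many rounds.} We apply Lemma~\ref{lem:many} with $r=e^{-\delta h+u\delta^3}$. Its hypothesis reads $\tilde\Phi_\alpha(\psi)>\langle\tilde W^s\rangle_\psi^\alpha$, where
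\[
\tilde W=e^{\delta h}W=e^{u\delta^3}\one+\zeta\,(T-\one)\,,\qquad\zeta=\frac{e^{u\delta^3}-e^{-\delta D}}{1-e^{-\varepsilon D}}\,.
\]
Since $\varepsilon-\delta=\theta\delta^2$, Taylor expansion gives
\begin{align*}
\zeta\varepsilon&=\delta+\big(\theta D/2+u/D\big)\delta^3+o(\delta^3)\,,\\
\varepsilon^{-1}\langle T-\one\rangle_\psi&=\delta^{-1}\big(\E e^{\delta Y}-1\big)+\tfrac\theta2(V+\mu^2)\delta^2+o(\delta^2)\,.
\end{align*}
Multiplying these, we obtain
\[
\langle\tilde W\rangle_\psi=\tilde\Phi_\alpha(\psi)+\Big(u(1+\mu/D)+\tfrac\theta2(V+\mu^2+\mu D)\Big)\delta^3+o(\delta^3)\,.
\]
The spectrum of $\tilde W$ lies within $O(\delta^{3/4})$ of $1$, and its variance in $\psi$ is $\zeta^2\norm v^2=(V+o(1))\delta^2$. In that interval, the second derivative of $x^s$ is $-(1+o(1))\delta$. Expanding around the mean therefore gives
\[
\langle\tilde W^s\rangle_\psi^\alpha=\langle\tilde W\rangle_\psi-\tfrac12V\delta^3+o(\delta^3)\,.
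\]
By~\eqref{eq:cond}, this is less than $\tilde\Phi_\alpha(\psi)$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $0\le u<\frac12(1-\theta)V_d$. Choose $P$ with full support and $2u<(1-\theta)V$. It is not uniform, and~\eqref{eq:cond} holds for $h$ slightly above $H(P)$. Proposition~\ref{prop:fixed} and Lemma~\ref{lem:gap} give $L(\alpha,\beta,d)\ge u\delta^2$ for small $\delta$.
\end{proof}

\begin{remark}\label{rem:fixed}
For fixed $d$ and small $\delta$, the loss is $O(\delta^2\log^2d)$ for all $\beta\ge\alpha$. Indeed, by~\eqref{eq:mfsr} it is at most the supremum of $H_\alpha-H_{1/(2-\alpha)}$ over states with $\dim A\le d$. Convexity of $\gamma\mapsto(1-\gamma)H_\gamma$~\cite{Tom16} bounds this difference by $2\delta(H_\alpha-H_{1+2\delta})$. The bracket is $O(\delta\log^2d)$ by the continuity bound~\cite[Lemma B.9]{DFR20}.
\end{remark}

\section{Sample applications}\label{sec:app}

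We finish with two limits on accumulation theorems for the optimised entropy $H_\alpha^\uparrow(A^n|E_n)$. The first has $h_\beta$ as its single-round term, and the second has the optimised analogue.

\subsection{Devices with one bit of memory}

Filtered measurements alone cannot prove Theorem~\ref{thm:memory}, since they have no memory. The entropies $H_\alpha$ and $H^\uparrow_\alpha$ differ in how they average over announcements; see~\eqref{eq:down} and~\eqref{eq:up}. If a device uses the measurement outcomes only in rare, secretly chosen blocks, then the two averages agree to first order.

\begin{lemma}\label{lem:memory}
Let $\cM$ be a filtered measurement, and let $N$ be an integer with $2\le N\le d$. Suppose that $h_\beta(\cM)\ge\log N$, and that some input to $\cM^{\otimes k}$ gives $H_\alpha(A^k|B^k)<k\log N$. Then the conclusion of Theorem~\ref{thm:memory} holds for $\alpha$ and $\beta$, with outputs on $d$ letters.
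\end{lemma}
\begin{proof}
The process consists of independent blocks of $\ell+k$ rounds. Eve initially holds one copy of the given input per block. In each of the first $\ell$ rounds of a block, the device outputs a fresh uniform letter from $\{1,\dots,N\}$. Its memory bit records whether all these letters equal $1$, which has probability $\eta=N^{-\ell}$. In each of the next $k$ rounds, it applies $\cM$ to Eve's next system and announces $B$. It outputs the secret outcome if the memory bit is set, and a fresh uniform letter from $\{1,\dots,N\}$ otherwise.

The update of Eve's system never depends on the memory, so every round is non-signalling. To bound the single-round entropy, give Eve the value of the input memory bit, which the device reads in the standard basis. This cannot increase the entropy. Conditioned on either value, the entropy is at least $\log N$. By~\eqref{eq:down}, $h_\beta(\cM_i)\ge\log N$ for all $i$.

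Let $\chi(b)=N^{(\alpha-1)k}\sum_a\Pr[A^k=a\,|\,B^k=b]^\alpha$, computed for $\cM^{\otimes k}$ on the given input. The assumption says that $\E\chi>1$. In a block of our process with announcements $b$, the $\alpha$-th powers of the conditional output probabilities sum to $N^{(1-\alpha)(\ell+k)}(1-\eta+\eta\chi(b))$. By~\eqref{eq:up}, the block has optimised entropy
\[
(\ell+k)\log N-p\log\E\big[(1-\eta+\eta\chi)^{1/\alpha}\big]\,.
\]
The expectation is $1+\eta(\E\chi-1)/\alpha+O(\eta^2)$, which exceeds $1$ for large $\ell$. Fix such an $\ell$ and use additivity over blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Take $d=3$, $h=\log2$ and $u=0$ in Proposition~\ref{prop:fixed}. The distribution $(1-2x,x,x)$ has entropy $\log2$ for some $x_0\in(0,1/3)$, and $V>0$ there. For $x$ slightly below $x_0$, the number $\mu$ is positive and small, so~\eqref{eq:cond} holds. Apply Lemma~\ref{lem:memory} with $N=2$.

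For $\beta=\alpha$ and arbitrary $\alpha>1$, use the channel from the lower bound in Theorem~\ref{thm:loglog}. For large $d$, that proof shows $h_\alpha(\cM)>h_*+\log2$, with $h_*\ge0$ as in~\eqref{eq:hmany}. The integer $N=\lfloor e^{h_\alpha(\cM)}\rfloor$ satisfies $2\le N\le d$ and $h_*<\log N\le h_\alpha(\cM)$. Lemma~\ref{lem:many}, applied as in the proof of~\eqref{eq:hmany} with $N^{1-\alpha}<r<e^{(1-\alpha)h_*}$, supplies the input required by Lemma~\ref{lem:memory}.
\end{proof}

\subsection{Optimised single-round entropies}

Define $h^\uparrow_\beta$ like $h_\beta$, but with $H_\beta^\uparrow$. It is known that~\eqref{eq:mfsr} remains true with $h^\uparrow_{1/(2-\alpha)}$ on the right (see~\cite{AHT25}). This follows from the proof of Lemma~\ref{lem:gap}, the inequality $H_\alpha\ge H^\uparrow_{1/(2-\alpha)}$~\cite{TBH14}, and the identity $h_\beta^\uparrow(\cM^{\otimes n})=nh_\beta^\uparrow(\cM)$~\cite[Lemma 3.1]{AT25}. The classical counterexample of~\cite{WBF26} concerns $\beta=\alpha$. The following example covers every order below $1/(2-\alpha)$.

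\begin{proposition}\label{prop:up}
There is a classical non-signalling process such that, for all $\alpha\in(1,2)$ and $1<\beta<1/(2-\alpha)$,
\[
H^\uparrow_\alpha(A^n|E_n)=\sum_{i=1}^nh^\uparrow_{\frac1{2-\alpha}}(\cM_i)+O(1)\le\sum_{i=1}^nh^\uparrow_\beta(\cM_i)-\Omega_{\alpha,\beta}(n)\,.
\]
\end{proposition}
\begin{proof}
The memory is a bit, with $R_0=0$. In round $i$, draw independent uniform bits $B_i$ and $K_i$, and give $B_i$ to Eve. Let $U_i=0$ if $B_i=R_{i-1}$, and let $U_i$ be a fresh uniform bit otherwise. Output $A_i=(K_i,U_i)$ and store $R_i=K_i$.

Put $\varphi(x)=-\frac1x\log\frac{1+2^{-x}}2$, which is strictly decreasing on $x>0$ by the power mean inequality. For either value of $R_{i-1}$, the output is uniform on two or on four values, with equal probability over $B_i$. Revealing $R_{i-1}$ cannot increase the entropy, so~\eqref{eq:up} gives $h_\beta^\uparrow(\cM_i)=\log2+\varphi(1-1/\beta)$ for every $\beta>1$. On the other hand, for each fixed $b^n$, summing over $K^n$ and $U^n$ gives
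\[
\sum_{a^n}\Pr[a^n|b^n]^\alpha=2^{(1-\alpha)(n+b_1)}\Big(\frac{1+2^{1-\alpha}}2\Big)^{n-1}\,.
\]
Hence $H_\alpha^\uparrow(A^n|B^n)=n(\log2+\varphi(\alpha-1))+O(1)$. The claim follows because $1-1/\beta$ is increasing and equals $\alpha-1$ at $\beta=1/(2-\alpha)$.
\end{proof}

\end{document}
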